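\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\sign}{\operatorname{sign}}

\title{Single bit flips control how robust a classifier can be made}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that any binary classifier of bit strings that is rarely affected by one bit flip can be repaired to withstand many adversarial bit flips.
Let $s(x)$ be the number of bits whose flip changes the classification of $x$.
For any distribution with independent bits and any $r$, there is a second classifier that returns the original classification of $x$ on the whole Hamming ball of radius $r$ around $x$, except with probability $O(\E\min\{\sqrt{s(x)},r\})$.
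The constant is universal, the dependence on $s$ and $r$ is optimal, and the inequality yields a characterization of the best attainable adversarial error of every classification task up to a constant factor.
It extends Talagrand's isoperimetric inequality, which is the case of unbounded $r$, to all radii.
We also prove that the best attainable adversarial error is subadditive in $r$.
Both results apply to trained deep neural networks of any architecture.
For random deep networks with $n$ input bits, whose classification boundary was found in [De Palma et al., NeurIPS 2019] at Hamming distance of order $\sqrt{n/\ln n}$, we determine the order of the optimal error at every radius and show that the repaired classifiers reach the isoperimetric limit $\sqrt n$.
The missing logarithm matters: the classifiers that are robust at radius $r$ can be learned from polynomially many examples if and only if $r=\Omega(\sqrt n)$.
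\end{abstract}

\section{Introduction}
Deep neural networks are believed to generalize because they favor simple functions \cite{valle}.
Yet a small perturbation chosen by an adversary is often enough to change their output \cite{szegedy}.
Both phenomena concern the distance of a typical input from the classification boundary.

De Palma, Kiani and Lloyd \cite{dkl} studied this distance for the classifiers of strings of $n$ bits generated by wide random deep networks.
Their estimates and experiments place the closest string with a different classification at Hamming distance of order $\sqrt{n/\ln n}$, and they proposed this property as a notion of simplicity.
They also gave a heuristic derivation, which measures the effect of a single bit flip and extrapolates it linearly to many flips.
They observed a similar behavior after training, and left a robustness theorem for trained networks as an open problem.

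For a general classifier the extrapolation from one flip to many is false.
If a fraction $\beta$ of the inputs is at distance one from the other class, counting gives only the bound $n^{r-1}\beta$ on the fraction at distance at most $r$.
There are indeed classifiers with $\beta=O(1/\sqrt n)$ that can be fooled on almost every input with $O(\ln n)$ flips (\autoref{sec:examples}).
A theorem that covers arbitrary weights must therefore allow the classifier to be modified on a small set of inputs.
This leads to the question that we address: given a classifier, how much accuracy must be lost in order to make it robust to $r$ flips?
The answer tells whether its adversarial examples are an accident of the network or are forced by the task that it solves \cite{tsipras}.

\subsection{Our contribution}
We prove that the extrapolation from one flip is valid for every classifier, once a repair is allowed.
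Let $R_r(\psi)$ be the smallest error with which the classification $\psi(x)$ of a random string $x$ with independent bits can be recovered after an adversary has flipped up to $r$ of them.
Let $s_\psi(x)$ be the number of bits whose flip changes $\psi(x)$.
We obtain four results.
\begin{itemize}
\item Every classifier satisfies
\begin{equation}\label{eq:intro}
R_r(\psi)\le C\,\E\min\left\{\sqrt{s_\psi(x)},\,r\right\}
\end{equation}
with a universal constant $C$.
Conversely, every $\psi$ is within error $R_r(\psi)$ of a classifier for which the expectation in \eqref{eq:intro} is at most $R_r(\psi)$ (Theorem \ref{thm:main}).
\item The optimal error is subadditive: $R_{r+r'}\le R_r+R_{r'}$ (Theorem \ref{thm:sub}).
In particular, the repair replaces $n^{r-1}\beta$ with $r\beta$.
\item For wide random deep networks with ReLU activation function, the average of $R_r$ has order $r\sqrt{\ln(en/r^2)/n}$ for all $1\le r\le\sqrt n$.
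The upper bound also holds at finite width (Theorem \ref{thm:random}).
\item The classifiers with a typical distance $r$ from the boundary have polynomial sample complexity and approximate description length exactly when $r=\Omega(\sqrt n)$.
At the radius $\sqrt{n/\ln n}$ both are superpolynomial (Theorem \ref{thm:simple}).
\end{itemize}

The main result is \eqref{eq:intro}.
For $r=n$ its left-hand side is the probability of the smaller class, and it becomes Talagrand's isoperimetric inequality \cite{talagrand}.
That inequality implies that $\E\sqrt{s_\psi}$ is never small for a balanced classifier, so this quantity cannot certify robustness.
The truncation at $r$ is what allows the right-hand side to be small.

The repair is obtained by projecting $\psi$ repeatedly onto sets of Lipschitz functions, halving the Lipschitz constant at each step.
We bound the cost of each step with a Poincar\'e inequality for the edges on which the Lipschitz constraint is saturated, and we count these edges by comparison with the boundary of $\psi$ along a random set of directions.
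The projections act on functions with $2^n$ values, and we do not claim that the repaired classifier can be evaluated efficiently.

\subsection{Further related works}
Adversarial examples for random networks with continuous inputs are studied in \cite{dkl2,daniely,bartlett,montanari}.
On bit strings, Harper's inequality \cite{harper} implies that no balanced classifier is robust to much more than $\sqrt n$ flips \cite{diochnos}.
The optimal adversarial error is the value of a matching or transport problem \cite{bhagoji,pydi}, and can be written in terms of a nonlocal perimeter \cite{bungert}.
These formulas involve all the pairs of inputs at distance up to $2r$, while \eqref{eq:intro} involves only neighbors.

For Gaussian inputs and Euclidean perturbations, a set with small surface area can be regularized by adding noise \cite{ledoux,neeman}.
This mechanism underlies randomized smoothing \cite{cohen} and recent robust learning algorithms \cite{lange}.
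It has no direct counterpart for the Hamming distance, since a single bit can retain a constant influence after noise is added.
Continuous inequalities that relate transport cost and perimeter are proved in \cite{cavalletti}.

Talagrand's inequality has been refined in \cite{eldangross,eklm}.
The closest relative of \eqref{eq:intro} is its directed version \cite{kms,prw}, which bounds the distance from the monotone functions.
Chakrabarty and Seshadhri \cite{cs1,cs2} relate directed inequalities to routing on the cube \cite{lehman}, and conjecture flows that respect vertex and edge capacities at the same time.
The truncation in \eqref{eq:intro} poses a similar difficulty, which we handle in Lemma \ref{lem:tight}.
The distance from the Lipschitz functions is studied in property testing \cite{jha}.

Several ingredients of our proofs come from elsewhere.
A shrinking Lipschitz constraint appears in the collapsing sandpiles of \cite{evans}.
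Lemma \ref{lem:proj} is in the spirit of \cite{crandall}, the symmetry argument in \eqref{eq:bruck} is Bruck's \cite{bruck}, and random sets of directions are used in \cite{kms,eklm}.
Step 2 of Lemma \ref{lem:tight} is akin to the directed Poincar\'e inequalities of \cite{pinto,fei}.
Theorem \ref{thm:sub} rests on Pl\"unnecke's theorem from additive combinatorics \cite{plunnecke,ruzsa}.
Theorem \ref{thm:simple} uses the low-degree algorithm of \cite{lmn}, and a Euclidean analogue for Lipschitz functions is in \cite{bizeul}.

\section{Setup and Gaussian process approximation}\label{sec:setup}
A classifier is a function $\psi:\{-1,1\}^n\to\{-1,1\}$.
The input $x$ has independent bits with arbitrary biases, $h(x,y)$ is the Hamming distance, and the radius $r$ is a positive integer.
Two strings at distance one are neighbors.
The \emph{optimal robust error} of $\psi$ is
\begin{equation}\label{eq:R}
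R_r(\psi)=\min_\chi\,\P\big(\chi(y)\neq\psi(x)\text{ for some $y$ with }h(x,y)\le r\big)\,,
\end{equation}
where the minimum is over all classifiers $\chi$.
We call a minimizer an optimal repair of $\psi$.
If $\psi$ has test error $\delta$, an optimal repair has test error at most $\delta+R_r(\psi)$ against an adversary with $r$ flips.

We write $B_r(\psi)$ for the probability in \eqref{eq:R} with $\chi=\psi$, i.e., for the probability that $x$ is within distance $r$ of the other class.
Clearly $R_r(\psi)\le B_r(\psi)$, and an optimal repair $\chi$ satisfies
\begin{equation}\label{eq:repair}
\P(\chi(x)\ne\psi(x))\le R_r(\psi)\,,\qquad B_r(\chi)\le R_r(\psi)\,.
\end{equation}
A position $i$ is \emph{pivotal} at $x$ if changing $x_i$ alone can change $\psi(x)$.
The sensitivity $s_\psi(x)$ is the number of pivotal positions, and we put
\begin{equation}
\Gamma_r(\psi)=\E\min\left\{\sqrt{s_\psi(x)},\,r\right\}\,.
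\end{equation}

Our random networks are those of \cite{dkl}.
They have $L\ge1$ hidden layers with widths $n_1,\dots,n_L$ and activation function $\tau$, and with $n_0=n$ and $n_{L+1}=1$ they compute
\begin{equation}
\phi^{(1)}(x)=W^{(1)}x+b^{(1)}\,,\qquad \phi^{(l)}(x)=W^{(l)}\tau\big(\phi^{(l-1)}(x)\big)+b^{(l)}\,,\quad l=2,\dots,L+1\,.
\end{equation}
The entries of $W^{(l)}$ and $b^{(l)}$ are independent centered Gaussians with variances $\sigma_w^2/n_{l-1}>0$ and $\sigma_b^2$.
The classifier is $\psi=\sign\phi$, where $\phi=\phi^{(L+1)}$ and $\sign0=1$.

In the Gaussian process approximation, which is the limit of infinite width, $\phi$ is a centered Gaussian process with covariance $Q\,F(x\cdot y/n)$.
Here $Q>0$ and $F(t)=\sum_{k\ge0}a_kt^k$, with $a_k\ge0$ and $F(1)=1$ \cite{dfs}.
For the ReLU, the recursion for $F$ in \cite[Appendix A]{dkl} gives $F(0)>0$, $F'(0)>0$ and $F'(1)\le1$.

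\section{Theoretical results}
\subsection{Closest robust classifier}
The following theorem bounds the error against $r$ flips in terms of the response to one flip, and shows that such a bound accounts for every robust classification task.
We prove it in \autoref{app:main}.

\begin{thm}[isoperimetry at radius $r$]\label{thm:main}
For any distribution with independent bits, any classifier $\psi$ and any $r\ge1$,
\begin{equation}\label{eq:main}
R_r(\psi)\le1000\,\Gamma_r(\psi)\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:char}
\frac{R_r(\psi)}{1000}\le\min_\chi\Big\{\P(\chi(x)\ne\psi(x))+\Gamma_r(\chi)\Big\}\le2\,R_r(\psi)\,.
\end{equation}
\end{thm}

We have not optimized the constant.
Up to a constant factor, the function $\min\{\sqrt s,r\}$ cannot be decreased at any pair $(s,r)$ (\autoref{sec:examples}).

Theorem \ref{thm:main} makes no assumption on how $\psi$ was obtained.
For a trained network, $s_\psi(x)$ is computed with $n+1$ evaluations, and $O(r^2/\epsilon^2)$ unlabelled inputs suffice to estimate $\Gamma_r(\psi)$ within $\epsilon$.
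A small value certifies that robustness to $r$ flips is attainable with a small loss of accuracy, although no perturbation of more than one bit has been examined.

\subsection{Growth with the number of flips}
Since $\Gamma_r\le rB_1$, Theorem \ref{thm:main} implies that $R_r=O(rB_1)$.
This consequence has an exact form, which we prove in \autoref{app:sub}.

\begin{thm}[subadditivity]\label{thm:sub}
For any distribution with independent bits, any classifier $\psi$ and any $r,r'\ge1$,
\begin{equation}
R_{r+r'}(\psi)\le R_r(\psi)+R_{r'}(\psi)\,.
\end{equation}
In particular, $R_r(\psi)\le r\,R_1(\psi)\le r\,B_1(\psi)$.
\end{thm}

The robust error of a given network can jump from almost zero to almost one when the number of flips is doubled.
Theorem \ref{thm:sub} shows that the optimal robust error at most doubles.

\begin{rem}
We prove Theorems \ref{thm:main} and \ref{thm:sub} for strings of independent symbols from any finite alphabet, where a flip replaces one symbol with any other.
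The constants do not depend on the alphabet.
\end{rem}

\subsection{Random deep neural networks}
In this subsection and in the next one the input is uniformly distributed on $\{-1,1\}^n$.
For $1\le r\le\sqrt n$ we put
\begin{equation}
\varepsilon_n(r)=\frac{r}{\sqrt n}\sqrt{\ln\frac{en}{r^2}}\le1\,.
\end{equation}

\begin{thm}[optimal repair of a random network]\label{thm:random}
Let $\psi$ be generated by a random deep neural network as in \autoref{sec:setup}, and let $1\le r\le\sqrt n$.
\begin{enumerate}
\item In the Gaussian process approximation, $\E\,R_r(\psi)\le C\sqrt{F'(1)}\,\varepsilon_n(r)$ with a universal constant $C$.
\item In the Gaussian process approximation, if $F(0)>0$ and $F'(0)>0$, then $\E\,R_r(\psi)\ge c\,\varepsilon_n(r)$, where $c>0$ depends only on $F(0)$ and $F'(0)$.
\item At finite width, if $\tau$ is $1$-Lipschitz, $\sigma_b>0$ and $n_1,\dots,n_L\ge\ln(en/r^2)$, then $\E\,R_r(\psi)\le C'\varepsilon_n(r)$, where $C'$ depends only on $L$, $\sigma_w$ and $\sigma_b$.
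\end{enumerate}
\end{thm}

The proof is given in \autoref{app:random}.
For the ReLU, the first two claims give $\E\,R_r(\psi)=\Theta(\varepsilon_n(r))$, with an upper bound that is uniform in the depth.
Hence for any $r=o(\sqrt n)$, a modification on a vanishing fraction of the inputs makes the classifier robust to $r$ flips at almost every input.
The factor $\sqrt{\ln n}$ found in \cite{dkl} can thus be removed, and the resulting scale $\sqrt n$ is the largest possible for a balanced classifier.

\subsection{Complexity of robust classifiers}
We now ask when a large distance from the boundary makes a classifier simple.
Let $\mathcal C_r$ be the set of the classifiers with $B_r(\psi)\le1/200$.
Let $H_r$ be the base-two logarithm of the size of the smallest family of classifiers that approximates each member of $\mathcal C_r$ with error at most $1/10$.
Let $M_r$ be the smallest number of labelled random examples from which some algorithm learns each member of $\mathcal C_r$ with expected error at most $1/10$.

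\begin{thm}[threshold for simplicity]\label{thm:simple}
There is a universal constant $0<c\le1/2$ such that, for $1\le r\le\sqrt n$, both $H_r$ and $M_r$ lie between $\frac1{100}\binom{n}{k_-}$ and $20\sum_{k\le k_+}\binom nk$, where
\begin{equation}
k_-=\left\lfloor\frac{c\,n}{r^2\ln(en/r^2)}\right\rfloor\,,\qquad k_+=\left\lfloor\frac{n}{2r^2}\right\rfloor\,.
\end{equation}
In particular, they are bounded by a polynomial in $n$ if and only if $r=\Omega(\sqrt n)$.
\end{thm}

The proof is given in \autoref{app:simple}.
For $r=\lfloor\sqrt{n/\ln n}\rfloor$ every member of $\mathcal C_r$ has the average distance from the boundary that \cite{dkl} associates with low Kolmogorov complexity.
Theorem \ref{thm:simple} shows that $n^{O(\ln n)}$ bits always suffice to describe such a classifier approximately, and that $n^{\Omega(\ln n/\ln\ln n)}$ bits can be necessary.

\subsection{Heuristic argument}
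The following picture explains the form of Theorems \ref{thm:main} and \ref{thm:random}, and is not used in the proofs.

A piece of the boundary with sensitivity $s$ resembles the boundary of the majority of about $2s$ bits.
For the majority, the layers at distance $1,2,\dots$ from the boundary have comparable probabilities up to distance $\sqrt s$, and then become negligible.
Opening a gap of width $2r$ between the classes therefore costs about $\min\{\sqrt s,r\}$ layers.
If the layers instead grow quickly on one side, they should shrink quickly on the other side, and the gap can be opened there.

Since $\min\{\sqrt s,r\}$ saturates at $s=r^2$, an input has full weight in $\Gamma_r$ only if $r^2$ of its bits are pivotal.
In a random network the $n$ changes of $\phi$ caused by single flips are Gaussian with size $1/\sqrt n$.
The largest has size $\sqrt{\ln n/n}$, which leads to the scaling of \cite{dkl}.
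The one with rank $r^2$ has size $\sqrt{\ln(en/r^2)/n}$, and multiplying it by $r$ gives $\varepsilon_n(r)$.

\section{Examples}\label{sec:examples}
\subsection{Optimality}
Let $n=2k-1$, let $x$ be uniform and let $\psi$ be the sign of $S=x_1+\dots+x_n$.
The sensitivity is $k$ if $|S|=1$ and zero otherwise, and $B_1(\psi)=\Theta(1/\sqrt k)$.
For $j>j'$, the pairs at distance $(j-j')/2$ form a biregular graph between the levels $S=j$ and $S=j'$, so the smaller level can be matched into the larger one.
If two strings with different classifications are within distance $2r$, any repair fails on at least one of them.

Matching the level $j$ with the level $-j$ for odd $0<j<2r$ gives
\begin{equation}
R_r(\psi)\ge\P(0<S<2r)=\Omega\big(\min\{1,r/\sqrt k\}\big)\,.
\end{equation}
Therefore, if $R_r(\psi)\le\E\,\gamma(s_\psi(x))$ holds for all classifiers and $\gamma(0)=0$, then $\gamma(k)=\Omega(\min\{\sqrt k,r\})$ for every $k$.
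Matching instead $j$ with $j-4r$ for odd $0<j<4r$ gives $R_r(\psi)\ge(1-o(1))\,rB_1(\psi)$ for fixed $r$ and $n\to\infty$.
The constant in Theorem \ref{thm:sub} is thus optimal.

\subsection{Necessity of the hypotheses}
Reverse the output of the majority whenever the first $\ell=\lceil\log_2n\rceil$ bits are all equal to $1$.
The new classifier still has $B_1=O(1/\sqrt n)$, but $B_\ell\to1$, since the adversary can set those bits.
So the repair cannot be avoided.

Some assumption on the distribution is also needed.
Give probability $1/2$ to each of two strings at distance four, and classify each input according to the closer one.
Then $\Gamma_2=R_1=0$, while $R_2=1/2$.

\section{Conclusions}
We have shown that, on inputs with independent bits, any classifier can be made robust to $r$ adversarial flips at a cost of order at most $\E\min\{\sqrt{s},r\}$.
Together with its converse, this describes the attainable robustness of every task at every radius through single flips.
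It gives a robustness theorem for trained networks in the only general form that the example of \autoref{sec:examples} leaves available, namely after a repair.
For random deep networks the bound has the correct order, and raises the robust radius from $\sqrt{n/\ln n}$ to $\sqrt n$, which is also the radius at which robustness starts to imply polynomial sample complexity.

Three questions remain open.
The first is for which networks the repair can be implemented by a network of comparable size.
The second is which weakly dependent distributions satisfy Theorem \ref{thm:main}, a necessary step towards natural images.
The third is the correct exponent in Theorem \ref{thm:simple}, where $k_-$ and $k_+$ differ by a factor of order $\ln(en/r^2)$.

\appendix

\section{Setup and reduction to the uniform distribution}\label{app:setup}
In Appendices \ref{app:setup}--\ref{app:sub} the input has a product distribution on $\Sigma^n$, where $\Sigma$ is a finite alphabet.
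Two strings \emph{conflict} at radius $r$ if they have different classifications and distance at most $2r$.
The first lemma is standard \cite{bhagoji,pydi}.

\begin{lem}\label{lem:cover}
$R_r(\psi)$ is the minimum probability of a set $Z$ that meets every conflicting pair.
\end{lem}
\begin{proof}
The balls of radius $r$ around two conflicting strings intersect, so any $\chi$ fails on one of the two.
Conversely, given $Z$, put $\chi(y)=\psi(x)$ whenever $x\notin Z$ and $h(x,y)\le r$, and define $\chi$ arbitrarily elsewhere.
This is consistent, and $\chi$ can fail only on $Z$.
\end{proof}

Fix an optimal $Z$, and let $u(x)$ be the Hamming distance of $x$ from $\psi^{-1}(1)\setminus Z$, with $u=\infty$ if this set is empty.
Then $\P(Z)=R_r(\psi)$, and
\begin{equation}\label{eq:gap}
\text{for }x\notin Z:\qquad u(x)=0\ \text{ if }\psi(x)=1\,,\qquad u(x)>2r\ \text{ if }\psi(x)=-1\,.
\end{equation}

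\begin{lem}\label{lem:lift}
It suffices to prove \eqref{eq:main} and Theorem \ref{thm:sub} for the uniform distribution on the groups $\mathbb Z_q^n$.
\end{lem}
\begin{proof}
All the quantities involved are continuous in the distribution, so we can assume that the probabilities of the symbols are positive multiples of $1/q$.
Choose surjections $\pi_i:\mathbb Z_q\to\Sigma$ that map the uniform distribution to the law of $x_i$.
Let $\pi$ be their product and let $\tilde\psi=\psi\circ\pi$.
Then $s_{\tilde\psi}=s_\psi\circ\pi$, so $\Gamma_r$ and $B_1$ are unchanged.
Since $\pi$ does not increase distances, composing a repair of $\psi$ with $\pi$ gives $R_r(\tilde\psi)\le R_r(\psi)$.

For the opposite inequality, choose independently for each $i$ and each $a\in\Sigma$ a uniform element $\iota_i(a)$ of $\pi_i^{-1}(a)$.
The product map $\iota:\Sigma^n\to\mathbb Z_q^n$ preserves distances and $\tilde\psi\circ\iota=\psi$.
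Let $\tilde\chi$ be an optimal repair of $\tilde\psi$.
If $\tilde\chi\circ\iota$ fails at $x$, then $\tilde\chi$ fails at $\iota(x)$, which is uniformly distributed when both $x$ and $\iota$ are random.
Averaging over $\iota$ gives $R_r(\psi)\le R_r(\tilde\psi)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We work on $\mathbb Z_q^n$ with the uniform distribution, and write $\langle f,g\rangle=\E(fg)$ and $\|f\|^2=\langle f,f\rangle$.
For $T>0$, let $\Lip_T$ be the closed convex set of the real functions $g$ with $|g(x)-g(y)|\le T$ for all neighbors $x,y$.
The closest-point projection $\Pi_T$ onto $\Lip_T$ does not increase distances, and satisfies
\begin{equation}\label{eq:vi}
\langle f-\Pi_Tf,\;g-\Pi_Tf\rangle\le0\qquad\text{for all }g\in\Lip_T\,.
\end{equation}

\subsection{The projection does not increase the boundary}
For $I\subseteq\{1,\dots,n\}$, let $V_I$ be the set of the elements of $\mathbb Z_q^n$ that are zero or have a single nonzero entry, located in $I$.
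We put
\begin{equation}
D_I(f)=\E\Big(\max_{v\in V_I}f(x+v)-f(x)\Big)\,.
\end{equation}

\begin{lem}\label{lem:proj}
For any $f$, $T$ and $I$ we have $D_I(\Pi_Tf)\le D_I(f)$.
Moreover, $\Pi_T(-f)=-\Pi_Tf$, and $|f|\le1$ implies $|\Pi_Tf|\le1$.
\end{lem}
\begin{proof}
The set $\Lip_T$ is invariant under translations of the argument and under change of sign, so $\Pi_T$ commutes with both.
It is invariant under the addition of constants, so \eqref{eq:vi} gives $\E\,\Pi_Tf=\E f$.

We show that $\Pi_T$ preserves the pointwise order.
Let $f\le f'$ have projections $g$ and $g'$, and let $\delta=(g-g')_+$.
Both $g-\delta=\min\{g,g'\}$ and $g'+\delta=\max\{g,g'\}$ belong to $\Lip_T$.
From \eqref{eq:vi} we get $\langle g-f,\delta\rangle\le0$ and $\langle f'-g',\delta\rangle\le0$.
Their sum is $\|\delta\|^2+\langle f'-f,\delta\rangle\le0$, hence $\delta=0$.
Since $\Pi_T$ fixes the constants, it also preserves the bound $|f|\le1$.

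Now let $m(x)=\max_{v\in V_I}f(x+v)$.
For each $v\in V_I$ we have $f(\cdot+v)\le m$, hence $(\Pi_Tf)(\cdot+v)\le\Pi_Tm$.
Therefore $\E\max_{v\in V_I}(\Pi_Tf)(x+v)\le\E\,\Pi_Tm=\E\,m$, and subtracting $\E\,\Pi_Tf=\E f$ completes the proof.
\end{proof}

\subsection{A Poincar\'e inequality for the tight edges}
Let $g\in\Lip_T$.
We write $x\to y$, and call this a \emph{tight edge}, if $x$ and $y$ are neighbors and $g(y)-g(x)=T$.
Its direction is the position where $x$ and $y$ differ.
Let $d^+(x)$ and $d^-(x)$ be the numbers of directions in which some tight edge leaves $x$ and enters $x$, respectively.

\begin{lem}\label{lem:tight}
Let $g\in\Lip_T$ with $|g|\le1$.
There is a function $w$ such that $w(y)-w(x)\ge T$ for every tight edge $x\to y$, and
\begin{equation}\label{eq:tight}
\|w\|^2\le4\,\E\Big(\min\{1,T^2d^+(x)\}+\min\{1,T^2d^-(x)\}\Big)\,.
\end{equation}
\end{lem}
\begin{proof}
\emph{Step 1: squares.}
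If $x\to y\to z$, then $g(z)-g(x)=2T$, so $h(x,z)=2$ and the two edges have different directions.
The fourth vertex $y'=x+z-y$ of their square is a neighbor of $x$ and of $z$, which forces $x\to y'\to z$.
Consequently, no vertex has an incoming and an outgoing tight edge in the same direction, and
\begin{equation}\label{eq:mono}
x\to y\quad\Longrightarrow\quad d^+(x)\ge d^+(y)\quad\text{and}\quad d^-(x)\le d^-(y)\,.
\end{equation}
Let $Z^\pm=\{x:T^2d^\pm(x)\ge1\}$, let $U$ be the complement of $Z^+\cup Z^-$, and let $\mathcal E$ be the set of the tight edges with both endpoints in $U$.
If $x\to y\to z$ is a path in $\mathcal E$, then so is $x\to y'\to z$, because $d^+(y')\le d^+(x)$ and $d^-(y')\le d^-(z)$.

\emph{Step 2: the function on $U$.}
For $\lambda>0$, let $v_\lambda$ be the real function on $\mathbb Z_q^n$ that minimizes
\begin{equation}
\sum_xv(x)^2+\lambda\sum_{(x\to y)\in\mathcal E}\big(T+v(x)-v(y)\big)_+^2\,.
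\end{equation}
Assign to each edge $x\to y$ of $\mathcal E$ the flow $Y(x,y)=\lambda\,(T+v_\lambda(x)-v_\lambda(y))_+$.
Let $N_i(x)$ be the flow entering $x$ in direction $i$ minus the flow leaving $x$ in direction $i$.
The minimality of $v_\lambda$ gives $v_\lambda=\sum_iN_i$.

We claim that $\sum_xN_i(x)N_j(x)\ge0$ for $i\ne j$.
The expanded sum has one term for each choice of a vertex, of a neighbor in direction $i$ and of a neighbor in direction $j$.
Each such choice is a corner of exactly one square, and we consider together the four corners of a square.
If the square contains no path of two edges of $\mathcal E$, then any two edges of $\mathcal E$ that meet at a corner both enter it or both leave it, and all four terms are nonnegative.
Otherwise, by Step 1 the square consists of two paths $x\to y\to z$ and $x\to y'\to z$ in $\mathcal E$, and the four terms add up to
\begin{equation}
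\big(Y(x,y)-Y(y',z)\big)\big(Y(x,y')-Y(y,z)\big)\,.
\end{equation}
Each factor is the difference of two values of the nondecreasing function $t\mapsto\lambda(T+t)_+$, and in both factors the difference of the arguments is $v_\lambda(x)-v_\lambda(y)-v_\lambda(y')+v_\lambda(z)$.
The product is therefore nonnegative, which proves the claim.

Put $X=\sum_xv_\lambda(x)^2$, $|Y|=\sum_{\mathcal E}Y$ and $\Lambda=\sum_{x\in U}(d^+(x)+d^-(x))$.
The claim gives $\sum_{i,x}N_i(x)^2\le X$.
By Step 1 there are no cancellations within $N_i(x)$, and at most $\Lambda$ of the numbers $N_i(x)$ are nonzero.
The Cauchy--Schwarz inequality then gives
\begin{equation}
2|Y|=\sum_{i,x}|N_i(x)|\le\sqrt{\Lambda X}\,.
\end{equation}
Since $Y(x,y)>0$ implies $v_\lambda(y)-v_\lambda(x)<T$, we also have
\begin{equation}
X=\sum_{(x\to y)\in\mathcal E}Y(x,y)\big(v_\lambda(y)-v_\lambda(x)\big)\le T\,|Y|\,.
\end{equation}
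Hence $X\le T^2\Lambda/4$ and $|Y|\le T\Lambda/4$, uniformly in $\lambda$.
Let $v$ be a limit point of $v_\lambda$ for $\lambda\to\infty$.
On $\mathcal E$ we have $T+v_\lambda(x)-v_\lambda(y)\le|Y|/\lambda\to0$, therefore
\begin{equation}\label{eq:v}
v(y)-v(x)\ge T\quad\text{for }(x\to y)\in\mathcal E\,,\qquad\|v\|^2\le\frac{T^2}4\,\E\big((d^++d^-)\,1_U\big)\,.
\end{equation}

\emph{Step 3: gluing.}
Define $\theta=\max\{-1,\min\{1,v-g\}\}$ on $U$ and $\theta=1_{Z^-}-1_{Z^+}$ outside $U$.
We check that $\theta(x)\le\theta(y)$ for every tight edge $x\to y$.
If both endpoints are in $U$ this follows from \eqref{eq:v}, and if neither is in $U$ it follows from \eqref{eq:mono}.
If only $x$ is in $U$, then $y\in Z^-\setminus Z^+$ by \eqref{eq:mono}, and $\theta(y)=1$.
If only $y$ is in $U$, then $x\in Z^+\setminus Z^-$ and $\theta(x)=-1$.

Thus $w=g+\theta$ increases by at least $T$ along every tight edge.
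Outside $U$ we have $w^2\le4$, and one of the two minima in \eqref{eq:tight} equals one.
On $U$, the value $w(x)$ is the point closest to $v(x)$ in the interval $[g(x)-1,g(x)+1]$.
This interval contains zero, so $|w|\le|v|$ on $U$.
Since $T^2d^\pm<1$ on $U$, \eqref{eq:tight} follows from \eqref{eq:v}.
\end{proof}

\subsection{Construction of the repair}
Let $T_k=2^{1-k}$, and define
\begin{equation}
g_0=\psi\in\Lip_{T_0}\,,\qquad g_k=\Pi_{T_k}\,g_{k-1}\quad\text{for }k\ge1\,.
\end{equation}
By Lemma \ref{lem:proj}, $|g_k|\le1$ and $D_I(\pm g_k)\le D_I(\pm\psi)$ for all $k$ and $I$.
Fix $k\ge1$, write $T=T_k$, and let $d^\pm$ and $w$ be as in Lemma \ref{lem:tight} for $g_k$.

We first bound the decrease of the norm at step $k$.
Let $\rho=g_{k-1}-g_k$.
Since $g_{k-1}/2\in\Lip_T$, \eqref{eq:vi} gives $\|\rho\|^2\le\langle\rho,g_k\rangle$.
The function $g_k+\epsilon\,(g_k-w)$ also belongs to $\Lip_T$ for small $\epsilon>0$, because $g_k-w$ does not increase along the tight edges and all the other constraints are strict.
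So \eqref{eq:vi} gives $\langle\rho,g_k\rangle\le\langle\rho,w\rangle\le\|\rho\|\,\|w\|$.
These two inequalities imply $\|\rho\|\le\|w\|$, and
\begin{equation}\label{eq:drop}
\|g_{k-1}\|^2-\|g_k\|^2=\|\rho\|^2+2\langle\rho,g_k\rangle\le3\,\|w\|^2\,.
\end{equation}

We now count the tight edges.
Let $I$ contain each position independently with probability $1-e^{-T^2}$.
The integrand of $D_I(g_k)$ is nonnegative, and is at least $T$ if a tight edge leaves $x$ in a direction in $I$.
The same holds for $D_I(-g_k)$ and the edges that enter $x$.
Moreover, $D_I(\psi)+D_I(-\psi)$ is twice the probability that $I$ contains a position that is pivotal at $x$.
Averaging over $I$ we get
\begin{equation}
T\,\E\Big(\big(1-e^{-T^2d^+(x)}\big)+\big(1-e^{-T^2d^-(x)}\big)\Big)\le2\,\E\big(1-e^{-T^2s_\psi(x)}\big)\,.
\end{equation}
We have $(1-e^{-1})\min\{1,t\}\le1-e^{-t}\le\min\{1,t\}$ for $t\ge0$, and $8/(1-e^{-1})<13$.
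Hence \eqref{eq:tight} and \eqref{eq:drop} give
\begin{equation}\label{eq:scale}
\|g_{k-1}\|^2-\|g_k\|^2\le39\,\E\min\left\{\frac1{T_k},\,T_k\,s_\psi(x)\right\}\,.
\end{equation}

Let $K$ be the first index with $T_K\le1/(2r)$, so that $T_K>1/(4r)$, and let $g=g_K$.
The sum $\sum_{k=1}^K\min\{1/T_k,T_ks\}$ is at most $2/T_K<8r$.
Splitting it into two geometric series according to whether $1/T_k\le\sqrt s$, we see that it is also at most $4\sqrt s$.
Summing \eqref{eq:scale} we obtain
\begin{equation}\label{eq:total}
1-\|g\|^2\le312\,\Gamma_r(\psi)\,.
\end{equation}
The projections $\Pi_{T_1},\dots,\Pi_{T_K}$ fix $-g$ and do not increase distances, so $\|g+g\|\le\|\psi+g\|$.
Expanding the squares gives
\begin{equation}\label{eq:bruck}
2\,\E(1-\psi g)\le3\,(1-\|g\|^2)\,.
\end{equation}
Finally, let $\chi=\sign g$.
If $\psi(x)g(x)>1/2$ and $h(x,y)\le r$, then $\psi(x)g(y)>1/2-rT_K\ge0$, so $\chi(y)=\psi(x)$.
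Since $1-\psi g\ge0$, Markov's inequality, \eqref{eq:bruck} and \eqref{eq:total} give
\begin{equation}
R_r(\psi)\le\P\left(1-\psi g\ge\tfrac12\right)\le2\,\E(1-\psi g)\le936\,\Gamma_r(\psi)\,.
\end{equation}
With Lemma \ref{lem:lift}, this proves \eqref{eq:main}.

\subsection{The characterization}
A repair of $\chi$ can be used for $\psi$, so $R_r(\psi)\le\P(\chi\ne\psi)+R_r(\chi)$.
Applying \eqref{eq:main} to $\chi$ gives the first inequality in \eqref{eq:char}.

For the second one, take $Z$ and $u$ as in \eqref{eq:gap}.
For $j=1,\dots,r$, let $\chi_j(x)=1$ if $u(x)\le2j-1$ and $\chi_j(x)=-1$ otherwise.
Each $\chi_j$ agrees with $\psi$ outside $Z$, and its sensitivity vanishes outside the set where $u\in\{2j-1,2j\}$.
These $r$ sets are disjoint subsets of $Z$, so one of them has probability at most $R_r(\psi)/r$.
The corresponding $\chi_j$ satisfies $\P(\chi_j\ne\psi)\le R_r(\psi)$ and $\Gamma_r(\chi_j)\le R_r(\psi)$.
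\qed

\section{Proof of Theorem \ref{thm:sub}}\label{app:sub}
Consider a finite directed graph with layers $V_0,\dots,V_D$, whose edges go from each layer to the next one.
It is called \emph{commutative} if the following holds both for the graph and for the graph with all edges reversed: whenever $x\to y\to z_j$ for distinct $z_1,\dots,z_k$, there are distinct $y_1,\dots,y_k$ with $x\to y_j\to z_j$.
We use Pl\"unnecke's theorem in the following form \cite{plunnecke,ruzsa}, \cite[Chapter 7]{nathanson}:
\begin{quote}
If in a commutative graph every set $X\subseteq V_0$ reaches at least $|X|$ vertices of $V_D$, then there are $|V_0|$ vertex-disjoint paths from $V_0$ to $V_D$.
\end{quote}

By Lemma \ref{lem:lift} we can work on $\mathbb Z_q^n$ with the uniform distribution.
The conflicting pairs form a bipartite graph, so by Lemma \ref{lem:cover} and K\H{o}nig's theorem $q^nR_r(\psi)$ is the maximum number of disjoint pairs that conflict at radius $r$.

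Take a maximum family of disjoint pairs that conflict at radius $r+r'$, which we can assume nonempty.
Let $A^+$ and $A^-$ be the sets of their members with classification $1$ and $-1$, and put $D=2r+2r'$.
For $0\le t\le D$, let $V_t$ be a copy of
\begin{equation}
\{x:h(x,A^+)\le t,\ h(x,A^-)\le D-t\}\,,
\end{equation}
and join $x\in V_t$ to $y\in V_{t+1}$ if $h(x,y)\le1$.
Then $V_0=A^+$ and $V_D=A^-$, and each element of $A^+$ reaches its partner in $A^-$.
If $x\to y\to z$ is a path, then so is $x\to x+z-y\to z$.
The vertex $x+z-y$ is injective in $z$ for fixed $x,y$, and injective in $x$ for fixed $y,z$, so the graph is commutative.

Pl\"unnecke's theorem provides $|A^+|$ vertex-disjoint paths.
Consider the vertex of each path in the layer $V_{2r}$.
If its classification is $-1$, it conflicts at radius $r$ with the first vertex of the path.
If its classification is $1$, it conflicts at radius $r'$ with the last vertex.
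The pairs of each of the two kinds are disjoint, hence
\begin{equation}
q^nR_{r+r'}(\psi)=|A^+|\le q^nR_r(\psi)+q^nR_{r'}(\psi)\,.
\end{equation}
The last claim of the theorem follows by induction and from $R_1\le B_1$.
\qed

\section{Proof of Theorem \ref{thm:random}}\label{app:random}
From now on $x$ is uniform on $\{-1,1\}^n$, $1\le r\le\sqrt n$ and $p=4\ln(en/r^2)\ge4$.

\subsection{Upper bounds}
\begin{lem}\label{lem:gauss}
Suppose that, conditionally on a random variable $\mathcal H$, $\phi$ is a centered Gaussian process with positive variances.
Let $1-\kappa(x,y)$ be the conditional correlation of $\phi(x)$ and $\phi(y)$, and suppose that $\E\,\kappa(x,y)^{p/2}\le\bar\kappa^{p/2}$ for all neighbors $x,y$.
Then
\begin{equation}
\E\,R_r(\sign\phi)\le30000\,\sqrt{n\bar\kappa}\;\varepsilon_n(r)\,.
\end{equation}
\end{lem}
\begin{proof}
Fix $x$ and a neighbor $y$, and write $\kappa=\kappa(x,y)$.
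After division by their conditional standard deviations, $\phi(x)$ and $\phi(y)$ become $z$ and $(1-\kappa)z+\sqrt{2\kappa-\kappa^2}\,\xi$.
Here $z$ and $\xi$ are standard Gaussians, independent of each other and of $\mathcal H$.
If the two signs differ, then either $\kappa>1/2$ or $|z|\le\sqrt{8\kappa}\,|\xi|$.
Put $A=\sqrt{8p\bar\kappa}$.
Markov's inequality and $\E|\xi|^p\le p^{p/2}$ show that the sensitivity $s$ of $\sign\phi$ at $x$ satisfies
\begin{equation}
\E(s\mid z)\le n\left((2\bar\kappa)^{p/2}+(A/|z|)^p\right)\,.
\end{equation}
By Jensen's inequality and $n\le r^2e^p$,
\begin{align}
\E\big(\min\{\sqrt s,r\}\mid z\big)&\le r\min\big\{1,(2e^2\bar\kappa)^{p/4}\big\}+r\min\big\{1,(eA/|z|)^{p/2}\big\}\nonumber\\
&\le r\,e\sqrt{2\bar\kappa}+r\min\big\{1,(eA/z)^2\big\}\,.
\end{align}
The density of $|z|$ is at most $\sqrt{2/\pi}$, so the last minimum has expectation at most $2eA\sqrt{2/\pi}$.
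Hence $\E\,\Gamma_r(\sign\phi)\le15\,r\sqrt{p\bar\kappa}=30\sqrt{n\bar\kappa}\,\varepsilon_n(r)$, and we apply Theorem \ref{thm:main}.
\end{proof}

In the Gaussian process approximation, the convexity of $F$ on $[0,1]$ gives $\kappa=1-F(1-2/n)\le2F'(1)/n$ for $n\ge2$, and for $n=1$ the same bound follows from the power series.
Lemma \ref{lem:gauss} proves the first claim.

For the third claim, let $\mathcal H$ be the collection of the parameters of the hidden layers.
Then $\phi(x)$ is the scalar product of an independent standard Gaussian vector with
\begin{equation}
\alpha(x)=\left(\frac{\sigma_w}{\sqrt{n_L}}\,\tau\big(\phi^{(L)}(x)\big),\;\sigma_b\right)\,.
\end{equation}
The Euclidean norm $|\alpha(x)|$ is at least $\sigma_b$, and the projection onto the ball of radius $\sigma_b$ does not increase distances.
Therefore
\begin{equation}
\kappa(x,y)=\frac12\left|\frac{\alpha(x)}{|\alpha(x)|}-\frac{\alpha(y)}{|\alpha(y)|}\right|^2\le\frac{|\alpha(x)-\alpha(y)|^2}{2\sigma_b^2}\,.
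\end{equation}
For neighbors $x,y$, let $\delta_l=|\phi^{(l)}(x)-\phi^{(l)}(y)|^2/n_l$ and $\delta_0=4/n$.
Since $\tau$ is $1$-Lipschitz, $\kappa\le\sigma_w^2\delta_L/(2\sigma_b^2)$ and $\delta_l\le\sigma_w^2\,\delta_{l-1}X_l$, where $n_lX_l$ is a chi-squared variable with $n_l$ degrees of freedom that is independent of the previous layers.
For $j=\lceil p/2\rceil$ we have $\E X_l^j=\prod_{i=0}^{j-1}(1+2i/n_l)\le(1+p/n_l)^j\le5^j$.
So Lemma \ref{lem:gauss} applies with $\bar\kappa=2\cdot5^L\sigma_w^{2L+2}/(\sigma_b^2\,n)$.

\subsection{Lower bound}
We write $x^I$ for the string $x$ with the bits in $I$ flipped, and $g=\sum_J\hat g(J)\prod_{i\in J}x_i$ for the Fourier expansion of $g$.

\begin{lem}\label{lem:fourier}
Let $\psi$ be any classifier and let $R=R_r(\psi)$.
Then $\P(\psi(x)\ne\psi(x^I))\le3R$ for every fixed $I$ with $|I|\le r^2$, and $\sum_{|J|>n/(2r^2)}\hat\psi(J)^2\le9R$.
\end{lem}
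\begin{proof}
Take $Z$ and $u$ as in \eqref{eq:gap}, and let $g=\max\{-1,1-u/r\}$.
Then $|g|\le1$ and $g=\psi$ outside $Z$.
The values of $g$ at two neighbors differ by at most $1/r$, and coincide if neither is in $Z$.
Hence for each $i$
\begin{equation}\label{eq:inf}
\sum_{J\ni i}\hat g(J)^2=\frac14\,\E\big(g(x)-g(x^{\{i\}})\big)^2\le\frac{R}{2r^2}\,.
\end{equation}
It follows that $\frac14\E(g(x)-g(x^I))^2=\sum_{|J\cap I|\text{ odd}}\hat g(J)^2\le R/2$.
The probability that $x$ or $x^I$ is in $Z$ is at most $2R$, which gives the first claim.
Summing \eqref{eq:inf} over $i$ gives $\sum_{|J|>n/(2r^2)}\hat g(J)^2\le R$.
The second claim follows from $\|\psi-g\|\le2\sqrt R$ and the triangle inequality.
\end{proof}

We can assume $Q=1$.
Recalling that $a_0=F(0)$ and $a_1=F'(0)$, we realize the Gaussian process as
\begin{equation}
\phi(x)=\sqrt{a_1/n}\;\omega\cdot x+\phi'(x)\,,
\end{equation}
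where $\omega$ is a standard Gaussian vector and $\phi'$ is an independent centered Gaussian process with covariance function $F(t)-a_1t$.

Split the positions into $r^2$ blocks with size at least $\lfloor n/r^2\rfloor$, and let $I$ contain the position with the largest $|\omega_i|$ in each block.
By the standard estimate for Gaussian maxima, there is a universal $c_0>0$ such that in each block $\max_i\omega_i^2\ge c_0\ln(en/r^2)$ with probability at least $1/2$.
The blocks are independent, so with probability at least $1/2$ this holds in at least half of them.
By Markov's inequality, with probability at least $1/4$ we then have both
\begin{equation}\label{eq:omega}
\frac1n\sum_{i\in I}\omega_i^2\ge\frac{c_0}2\,\varepsilon_n(r)^2\qquad\text{and}\qquad|\omega|^2\le4n\,.
\end{equation}
Fix such an $\omega$, and put
\begin{equation}
m_+=\sqrt{a_1/n}\,\sum_{i\notin I}\omega_ix_i\,,\qquad m_-=\sqrt{a_1/n}\,\sum_{i\in I}\omega_ix_i\,.
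\end{equation}
These are independent functions of $x$.
Chebyshev's inequality gives $|m_+|\le4$ with probability at least $3/4$.
Since $\E\,m_-^4\le3(\E\,m_-^2)^2$, the Paley--Zygmund inequality and \eqref{eq:omega} give $|m_-|\ge\frac12\sqrt{c_0a_1}\,\varepsilon_n(r)$ with probability at least $1/12$.

Fix also an $x$ with these two properties, and let $\phi_\pm=(\phi(x)\pm\phi(x^I))/2$.
Since $\phi'(x)$ and $\phi'(x^I)$ have the same variance, $\phi_+$ and $\phi_-$ are independent Gaussians with means $m_+$ and $m_-$.
The variance of $\phi_+$ lies in $[a_0,1]$, so its density on $[-1,1]$ is at least some $c_1>0$ that depends only on $a_0$.
Moreover, $|\phi_-|\ge|m_-|$ with probability at least $1/2$.
Hence $|\phi_+|<|\phi_-|$ with probability at least $c_1\min\{1,|m_-|\}$, and in this case $\psi(x)\ne\psi(x^I)$.

Altogether, $\psi(x)\ne\psi(x^I)$ with probability at least $3c\,\varepsilon_n(r)$ over the network and the input, where $c>0$ depends only on $a_0$ and $a_1$.
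The set $I$ has $r^2$ elements and does not depend on $x$, so Lemma \ref{lem:fourier} applies to each realization and proves the second claim.
\qed

\section{Proof of Theorem \ref{thm:simple}}\label{app:simple}
\emph{Upper bounds.}
Let $D=\sum_{k\le k_+}\binom nk$ be the dimension of the space of the polynomials with degree at most $k_+$.
If $\psi\in\mathcal C_r$, then $R_r(\psi)\le1/200$, so by Lemma \ref{lem:fourier} the squared distance of $\psi$ from this space is at most $9/200$.
For any real function $f$ we have $\P(\sign f\ne\psi)\le\|f-\psi\|^2$.

The unit ball of the space has a $\frac15$-net with at most $11^D$ elements.
The signs of these elements approximate each $\psi\in\mathcal C_r$ with error at most $\frac9{200}+\frac1{25}<\frac1{10}$, hence $H_r\le4D$.
If instead we estimate each of the $D$ Fourier coefficients by its empirical average over $20D$ examples, each estimate has variance at most $1/(20D)$.
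The expected error is then at most $\frac9{200}+\frac1{20}<\frac1{10}$, hence $M_r\le20D$.

\emph{Lower bounds.}
Since $\mathcal C_r$ contains the two constant classifiers, $H_r\ge1$ and $M_r\ge1$, so we can assume $k=k_-\ge1$.
Let
\begin{equation}
\phi(x)=\binom nk^{-1/2}\sum_{|J|=k}\xi_J\prod_{i\in J}x_i\,,\qquad\psi=\sign\phi\,,
\end{equation}
with independent standard Gaussians $\xi_J$.
This process has unit variance, and its correlation between neighbors is $1-2k/n$.
By Lemma \ref{lem:gauss}, $\E\,R_r(\psi)\le30000\sqrt{2c}$, which is at most $200^{-2}$ for a small universal $c$.

Let $\chi$ be an optimal repair of $\psi$ if $R_r(\psi)\le1/200$, and a constant classifier otherwise.
By \eqref{eq:repair}, $\chi$ always belongs to $\mathcal C_r$.
By \eqref{eq:repair} and Markov's inequality, $\chi(x)\ne\psi(x)$ with probability at most $1/100$ over $\phi$ and $x$.

Suppose that $f$ is a random classifier with $\P(f(x)\ne\chi(x))\le1/10$, and that $f$ belongs to a family $\mathcal F$ of at most $2^m$ classifiers which is independent of $\phi$.
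The Cauchy--Schwarz inequality gives
\begin{equation}
\E\langle\phi,f\rangle=\E|\phi(x)|-2\,\E\big(|\phi(x)|\,1_{f(x)\ne\psi(x)}\big)\ge\sqrt{2/\pi}-2\sqrt{0.11}>0.13\,.
\end{equation}
For each fixed classifier $f'$, the variable $\langle\phi,f'\rangle$ is a centered Gaussian with variance at most $1/\binom nk$.
Therefore
\begin{equation}
\E\langle\phi,f\rangle\le\E\max_{f'\in\mathcal F}\langle\phi,f'\rangle\le\sqrt{2m\ln2\Big/\binom nk}\,,
\end{equation}
and $m\ge\frac1{100}\binom nk$.

For $H_r$, we take as $\mathcal F$ an optimal approximating family and as $f$ its member closest to $\chi$.
For $M_r$, we take as $f$ the output of the learning algorithm on the target $\chi$.
Once the $M_r$ inputs and the internal randomness are fixed, the labels leave at most $2^{M_r}$ possible outputs, and these form $\mathcal F$.

Finally, if $r=\Omega(\sqrt n)$ then $k_+$ is bounded.
If instead $r/\sqrt n\to0$ along a subsequence, then along it $k_-\to\infty$ with $k_-\le n/2$, and $\binom n{k_-}$ is superpolynomial.
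\qed

\end{document}
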